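# A Complexity Dichotomy for Learning Bounded Exponential Families from Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

Given several unlabeled sets with known label proportions, when can class probabilities be estimated efficiently? We answer this for well-specified conditional exponential families with label features in $\mathbb R^k$, natural parameters in a fixed polytope, a fixed mixing matrix and an arbitrary input distribution. The answer depends on the *link*, which maps the natural parameter to the posterior over sets.

If the link is injective, estimation takes polynomial time. This covers almost every choice of $2k+2$ sets, however many labels there are. If all fibers of the link are convex, identifiable instances take quasi-polynomial time. Otherwise, under two nondegeneracy conditions, there is no polynomial-time estimator unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. This holds for arbitrary output hypotheses and on instances with linear sample complexity. For multiclass logistic regression, the hard case includes every rank-deficient mixing matrix with pairwise non-proportional columns and interior test proportions.

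## 1 Introduction

Suppose a retailer wants to predict each customer's satisfaction on a scale from 1 to 20. It has individual purchase records, but the survey results are released only as one histogram for each of five regions. The mean map estimator of Quadrianto et al. (2008) inverts the matrix of proportions, and so asks for twenty regions.

Likewise, a hospital may know the frequencies of many diagnoses in only a few wards. A model that ties similar patients together can sometimes make up for the missing sets. Its likelihood is then no longer concave, and it is unclear whether any efficient method can use the information.

We locate the boundary between the tractable and the intractable cases. Structure in the labels can replace the missing sets, even when the mean operator is not a linear combination of the set means. For unstructured labels, the rank condition of Quadrianto et al. is the computational boundary, apart from degenerate designs.

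**Problem Formulation.** There are $K$ labels and $n$ sets. Set $i$ is drawn iid from $\sum_y\pi_{iy}\,p(x|y)$, where the row-stochastic matrix $\pi$ is known. The first set is the test set. It has input distribution $\mu$ and proportions $p_y=\pi_{1y}>0$. We assume the factorized model

$$p(y|x)=q_y(v(x)),\qquad q_y(v)=\frac{e^{\langle\varphi(y),v\rangle}}{\sum_{y'}e^{\langle\varphi(y'),v\rangle}},\qquad v(x)=\theta^\top\psi(x).\tag{1}$$

The label features $\varphi(y)$ affinely span $\mathbb R^k$, so $q$ is an injective immersion. The input features $\psi(x)\in\mathbb R^d$ have norm at most 1, and $\|\theta\|_F\le B$ with $B\ge2$. Almost surely $v(x)$ lies in a known compact convex polytope $V$ with nonempty interior. This allows the usual high-dimensional scaling, in which $B$ is of order $\sqrt d$ while the logits stay bounded.

The *design* $(\varphi,\pi,V)$ is fixed, and all constants, including exponents, may depend on it. An *instance* is any pair $(\mu,\theta)$ as above with $\mathbf E_\mu q(v(x))=p$. The goal is a hypothesis $h$ with small error

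$$\operatorname{err}(h)=\mathbf E_\mu\|h(x)-q(v(x))\|^2 .$$

*Table 1. Main results. Links and identifiability are defined in Section 2, admissibility in Section 4.*

| Fibers of the link | Instances | Complexity |
|---|---|---|
| single points | all | polynomial (Theorem 4) |
| all convex | identifiable | quasi-polynomial (Theorem 6) |
| some non-convex, design admissible | identifiable from $O(d)$ samples | NP-hard under nonuniform reductions (Theorem 10) |

For almost every $\pi$, an admissible design falls in the first or the last row (Theorem 12).

## 2 Mean Operators of Residuals

### 2.1 The Link

Let $M_{iy}=\pi_{iy}/p_y$. By Bayes' rule, set $i$ has density $(Mq(v(x)))_i$ with respect to $\mu$.

Draw $i$ uniformly, draw $x$ from set $i$, and let $z\in\mathbb R^n$ be the indicator vector of $i$. Denote the law of $x$ by $\nu$, so that $\mu\le n\nu$. Then

$$f^*(x):=\mathbf E[z\,|\,x]=F(v(x)),\qquad F(v):=\frac{Mq(v)}{\mathbf 1^\top Mq(v)} .\tag{2}$$

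We call $F$ the *link*. It is an analytic, Lipschitz map from $\mathbb R^k$ to the probability simplex $\Delta\subset\mathbb R^n$. Its *fibers* are the sets $\{v\in V:F(v)=g\}$. The first row of $M$ consists of ones, so $Mq=F/F_1$. Thus $F$ and $Mq$ determine each other smoothly.

### 2.2 Identifiable Instances

We measure how well another parameter $\theta'$ explains the data by

$$\delta(v,g)=\|F(v)-g\|^2+\min\{1,\operatorname{dist}(v,V)^2\},\qquad \Lambda(\theta')=\mathbf E_\nu\,\delta(\theta'^\top\psi(x),f^*(x)).$$

**Definition 1** *An instance is $(\epsilon,\gamma)$-identifiable if every $\theta'$ with $\|\theta'\|_F\le B$ and $\Lambda(\theta')\le\gamma$ satisfies $\operatorname{err}(q(\theta'^\top\psi))\le\epsilon$.*

We use the following standard Rademacher bound (Bartlett & Mendelson, 2002; Maurer, 2016). If a loss is bounded and Lipschitz in $v$, then with probability $0.9$ its average over $N$ samples is within $O(B/\sqrt N)$ of its expectation, uniformly over $\|\theta'\|_F\le B$.

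The expectation of $\delta(\theta'^\top\psi(x),z)$ is $\Lambda(\theta')$ plus a constant, and $\Lambda(\theta)=0$. So minimizing its empirical average attains error $\epsilon$ on an $(\epsilon,\gamma)$-identifiable instance from $O(B^2/\gamma^2)$ samples. This minimization is not convex.

### 2.3 Estimating the Posterior over Sets

Partition $\Delta$ into $J=O(\rho^{-n})$ grid cells of diameter at most $\rho$. Let

$$\Phi(x)=2^{-D/2}(1,\psi(x))^{\otimes D}.$$

Then $\|\Phi\|\le1$, and the kernel of $\Phi$ is $((1+\langle\psi(x),\psi(x')\rangle)/2)^D$. Algorithm 1 repeatedly corrects its prediction by the mean operator of its residual within each cell.

**Algorithm 1**

> **Input:** degree $D$, resolution $\rho$, integer $m$.
> Let $f_1$ be a constant function with value in $\Delta$.
> **for** $t=1$ **to** $m$ **do**
> 1. Let $\Phi_t(x)=e_c\otimes\Phi(x)$, where $c$ is the cell containing $f_t(x)$.
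> 2. From $m$ fresh pairs compute $\hat r_t=\frac1m\sum_j(z_j-f_t(x_j))\otimes\Phi_t(x_j)$.
> 3. Let $f_{t+1}(x)$ be the Euclidean projection of $f_t(x)+\hat r_t\Phi_t(x)$ onto $\Delta$.
>
> **Return** $f=f_t$ for a uniformly random $t\le m$.

The algorithm uses $m^2$ samples. Evaluating $f_t$ takes $O(m^2)$ kernel evaluations, and training takes $O(m^4)$. Our upper bounds count arithmetic operations.

## 3 Convergence Bounds

A polynomial of fixed degree cannot approximate $F$ to arbitrary accuracy. We first show that Algorithm 1 needs much less: constant *relative* accuracy for $F-g$, by a polynomial that may depend on the current prediction $g$. We then construct such polynomials.

### 3.1 A Bound from Relative Approximation

Write $\mathcal E(f)=\mathbf E_\nu\|f-f^*\|^2$. For a polynomial map $T:\mathbb R^k\to\mathbb R^n$, let $|T|$ be the sum of the norms of its coefficients. A monomial in $\theta^\top\psi(x)$ is the inner product of $\Phi(x)$ with a scaled tensor product of columns of $\theta$ and copies of the constant coordinate. So if $\deg T\le D$, then

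$$T(v(x))=W\Phi(x)\quad\text{with}\quad\|W\|_F\le|T|(2B)^D.\tag{3}$$

**Lemma 2** *Suppose that for every $g\in\Delta$ there is a polynomial map $T_g$ of degree at most $D$ with $|T_g|\le H$ and*

$$\|T_g(v)-(F(v)-g)\|\le\tfrac12\|F(v)-g\|+\rho\qquad\text{for all }v\in V.\tag{4}$$

*Then Algorithm 1 satisfies $\mathbf E\,\mathcal E(f)\le8\rho+4H(2B)^D\sqrt{J/m}$.*

**Proof** Condition on $f_t$ and put $r_t=\mathbf E_\nu[(f^*-f_t)\otimes\Phi_t]$. Then $\hat r_t$ has mean $r_t$ and variance at most $2/m$. Projection onto $\Delta$ does not increase the distance to $f^*$, so

$$\mathcal E(f_{t+1})\le\mathcal E(f_t)-2\langle r_t,\hat r_t\rangle+\|\hat r_t\|^2 .$$

The conditional expectation of the right side is at most $\mathcal E(f_t)-\|r_t\|^2+2/m$. Since $\mathcal E(f_1)\le2$, summing gives $\sum_t\mathbf E\|r_t\|^2\le4$. Hence $\mathbf E\|r_t\|\le2/\sqrt m$ for a random $t$.

Choose a point $g_c$ in each cell $c$. By (3) there is a $W$ with $\|W\|_F\le\sqrt J H(2B)^D$ such that $W\Phi_t(x)=T_{g_c}(v(x))$ whenever $f_t(x)\in c$. Let $e=f^*(x)-f_t(x)$. From (4) and $\|f_t(x)-g_c\|\le\rho$ we get

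$$\|W\Phi_t(x)-e\|\le\tfrac12\|e\|+\tfrac52\rho .$$

As $\|e\|\le\sqrt2$, this gives $\langle e,W\Phi_t(x)\rangle\ge\frac12\|e\|^2-4\rho$. Averaging over $x$,

$$\tfrac12\mathcal E(f_t)-4\rho\le\langle r_t,W\rangle\le\|r_t\|\,\|W\|_F .$$

Taking expectations finishes the proof. ■

### 3.2 Injective Links

**Theorem 3 (Łojasiewicz; see Bierstone & Milman, 1988)** *Let $\alpha,\beta$ be real-analytic functions on a Euclidean space and let $Q$ be a compact polytope. If every zero of $\alpha$ in $Q$ is a zero of $\beta$, then $|\beta|^s\le C|\alpha|$ on $Q$ for some integer $s\ge1$ and some $C$.*

**Theorem 4** *If $F$ is injective on $V$, then on every instance one can attain error $\epsilon$ with probability $2/3$, using $(B/\epsilon)^{O(1)}$ samples and time $d\,(B/\epsilon)^{O(1)}$.*

**Proof** Theorem 3 on $V\times V$ gives $c>0$ and an integer $s\ge1$ such that

$$\|F(v)-F(v')\|\ge c\|v-v'\|^s\qquad(v,v'\in V).\tag{5}$$

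Polynomials are dense in the $C^s$ norm on a cube containing $V$. So there is a polynomial map $P$ such that the $s$-th derivative of $F-P$ has norm at most $c/4$ on $V$.

For $g\in\Delta$, let $v_g$ minimize $\|F(v)-g\|$ over $V$. Then $\|F(v)-F(v_g)\|\le2\|F(v)-g\|$ on $V$. Let $P_g$ be $P$ plus the Taylor polynomial of $F-P$ of order $s-1$ at $v_g$. By Taylor's theorem and (5),

$$\|P_g(v)-F(v)\|\le\tfrac c4\|v-v_g\|^s\le\tfrac14\|F(v)-F(v_g)\|\le\tfrac12\|F(v)-g\| .$$

Thus $T_g=P_g-g$ satisfies (4) for every $\rho$, with $D$ and $H$ depending only on the design. By Lemma 2, some $m=(B/\rho)^{O(1)}$ gives $\mathbf E\,\mathcal E(f)\le9\rho$.

Let $\hat v(x)$ minimize $\|F(v)-f(x)\|$ over a $\rho$-net of $V$, and output $h=q(\hat v)$. We have $\|F(\hat v)-f^*\|\le2\|f-f^*\|+O(\rho)$. Now (5), Jensen's inequality and $\mu\le n\nu$ give $\mathbf E\operatorname{err}(h)=O(\rho^{1/s})$. Take $\rho$ to be a small multiple of $\epsilon^s$ and apply Markov's inequality. ■

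If the link is also an immersion, the cells are unnecessary and we obtain a dimension-free rate of $N^{-1/2}$.

**Theorem 5** *If $F$ is an injective immersion on $V$, a one-pass kernel method attains $\mathbf E\operatorname{err}(h)\le B^{O(1)}/\sqrt N$ from $N$ samples.*

**Proof** By compactness, (5) now holds with $s=1$. Choose a polynomial map $P$ with $\|\mathrm d(P-F)\|\le c/2$ on $V$. Then $(P-F)\circ F^{-1}$ is $\frac12$-Lipschitz on $F(V)$. Extend it to $\mathbb R^n$ by Kirszbraun's theorem and add the identity. The result is a bijection $G$ of $\mathbb R^n$ with

$$G(F(v))=P(v)\ \text{ on }V,\qquad\langle G(g)-G(g'),g-g'\rangle\ge\tfrac12\|g-g'\|^2 .$$

By (3), $G(f^*)=W^*\Phi$ with $\|W^*\|_F\le B^{O(1)}$. Starting from $W_1=0$, let

$$f_t=G^{-1}(W_t\Phi),\qquad W_{t+1}=W_t+\eta\,(z_t-f_t(x_t))\otimes\Phi(x_t).$$

Since $\mathbf E\|z-f_t\|^2\le1+\mathcal E(f_t)$, conditionally on $W_t$ we have

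$$\mathbf E\|W_{t+1}-W^*\|_F^2\le\|W_t-W^*\|_F^2-\eta\,\mathcal E(f_t)+\eta^2(1+\mathcal E(f_t)).$$

With $\eta=1/(2\sqrt N)$, a random iterate has $\mathbf E\,\mathcal E(f_t)\le(4\|W^*\|_F^2+1)/\sqrt N$. Recover $h$ as in Theorem 4, using an $N^{-1/2}$-net. ■

### 3.3 Convex Fibers

When $F$ is not injective, a single input only confines $v(x)$ to a fiber. If the fibers are convex, these constraints can be combined by convex programming.

**Theorem 6** *If every fiber is convex, then on every instance one can find $\hat\theta$ with $\|\hat\theta\|_F\le B$ and $\Lambda(\hat\theta)\le\gamma$, with probability $2/3$, in time $d\,(B/\gamma)^{O(\log(B/\gamma))}$. On $(\epsilon,\gamma)$-identifiable instances its error is at most $\epsilon$.*

**Proof** For $v,w_0,\dots,w_k\in V$ and convex weights $\lambda_l$, Theorem 3 and convexity of the fibers give

$$\Big\|F\Big(\sum_l\lambda_lw_l\Big)-F(v)\Big\|^{2s}\le C\sum_l\|F(w_l)-F(v)\|^2.\tag{6}$$

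Let $N$ be a large multiple of $B^2/\gamma^2$ and $\tau$ a small multiple of $\gamma^s$. Put $\rho=\tau^2/(90N)$.

Since $F$ is analytic, its Chebyshev expansion on a cube containing $V$ converges geometrically. So some $P$ of degree $D=O(\log(1/\rho))$, with $|P|\le e^{O(D)}$, is within $\rho$ of $F$ on $V$. Lemma 2 with $T_g=P-g$ gives $\mathbf E\,\mathcal E(f)\le9\rho$ within the stated time.

Draw fresh inputs $x_1,\dots,x_N$ from $\nu$. With probability $0.9$, all of them satisfy $\|f(x_j)-f^*(x_j)\|\le\tau$. Let $L$ be the Lipschitz constant of $F$. Let $Q_j$ be the convex hull of those points $w$ of a $\tau$-net of $V$ for which $\|F(w)-f(x_j)\|\le(L+1)\tau$.

The function $\theta'\mapsto\max_j\operatorname{dist}(\theta'^\top\psi(x_j),Q_j)$ is convex and 1-Lipschitz, and its value at $\theta$ is at most $\tau$. Projected subgradient descent on the ball of radius $B$ finds a point $\hat\theta$ with value at most $2\tau$ in $O(B^2/\tau^2)$ steps.

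By Carathéodory's theorem and (6),

$$\delta(\hat\theta^\top\psi(x_j),f^*(x_j))=O(\tau^{2/s})\le\gamma/2\qquad\text{for every }j.$$

The Rademacher bound of Section 2.2 then gives $\Lambda(\hat\theta)\le\gamma$. ■

## 4 Hardness

We now show that one non-convex fiber is enough to encode satisfiability. Two degeneracies must be excluded.

**Definition 7** *A design is admissible if*

- *(A1) the identity is the only $k\times k$ matrix $A$ with $F(Av)=F(v)$ for all $v\in\mathbb R^k$, and*
- *(A2) $p$ lies in the relative interior of $\operatorname{conv}q(V)$.*

If (A1) fails, $\theta$ and $\theta A^\top$ give the same posterior over sets at every input. If $p\notin\operatorname{conv}q(V)$, there are no instances, so (A2) removes only boundary cases.

### 4.1 Constants and Bits

The model has no known offsets, so constants must be enforced by data.

**Lemma 8** *Under (A1), there are finitely many points $v_l\in V$, spanning $\mathbb R^k$, such that $A=I$ is the only zero of $A\mapsto\sum_l\delta(Av_l,F(v_l))$.*

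**Proof** Start with a basis contained in $V$. It confines the zeros to a compact set $\mathcal K$.

Suppose a matrix $E$ satisfies $\mathrm dF(v)Ev=0$ on $V$. By analyticity this holds on $\mathbb R^k$, so $F(e^{tE}v)=F(v)$ for all $t$ and $v$. By (A1), $E=0$. We can therefore add finitely many points so that $E\mapsto(\mathrm dF(v_l)Ev_l)_l$ is injective. Then $I$ is the only zero in some open neighborhood $\mathcal U$ of $I$.

For each $A\in\mathcal K\setminus\mathcal U$, (A1) and analyticity give a point $v\in V$ with $F(Av)\ne F(v)$. This inequality persists near $A$. By compactness, finitely many further points exclude all of $\mathcal K\setminus\mathcal U$. ■

A fiber may be curved, singular and of any dimension. Nevertheless, intersecting it with translated and reflected copies of itself can always cut it down to two points.

**Lemma 9** *Suppose the fiber of $g$ is not convex. Then there are maps $\tau_j(v)=\sigma_jv+c_j$, $j=1,\dots,r$, with $\sigma_j=\pm1$ and $\tau_1$ the identity, such that $v\mapsto\sum_j\delta(\tau_j(v),g)$ has exactly two zeros.*

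**Proof** Let $S=F^{-1}(g)\subset\mathbb R^k$. For a finite list of such maps, put

$$Z=\bigcap_j\tau_j^{-1}(S),\qquad \Gamma=\bigcap_j\tau_j^{-1}(V),\qquad R=Z\cap\Gamma .$$

The zero set in question is the compact set $R$, and $\Gamma$ is convex. By lengthening the list, we can intersect all three sets with their images under any translation or point reflection.

Writing $M_y$ for the columns of $M$, the set $S$ is defined by

$$\sum_ye^{\langle\varphi(y),v\rangle}(M_y-g/g_1)=0.$$

So every $Z$ is the common zero set of a linear subspace of the finite-dimensional space spanned by the functions $e^{\pm\langle\varphi(y),\cdot\rangle}$. Descending chains of such sets terminate. Among the lists with non-convex $R$, choose one for which $Z$ is minimal.

Call a pair $a,b\in R$ *broken* if the segment $[a,b]$ is not contained in $R$. For a broken pair, $R\cap(a+b-R)$ is still non-convex. Minimality gives $Z\subseteq a+b-Z$, and hence $Z=a+b-Z$.

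Let $U=\{t:Z+t=Z\}$. This group is a linear subspace. Indeed, for $v\in Z$ and $t\in U$, each defining function of $Z$ restricts on the line $v+\mathbb Rt$ to a real exponential sum with infinitely many zeros, so it vanishes on that line. Composing two reflections shows that

$$a+b-a'-b'\in U\quad\text{for any two broken pairs }(a,b),\ (a',b').\tag{7}$$

Fix a broken pair $(a,b)$. Then $b-a\notin U$, since otherwise $[a,b]\subset Z\cap\Gamma$. As $R$ is closed, $(a',b)$ is broken for all $a'\in R$ near $a$. By (7), all these $a'$ lie in $a+U$.

Now let $c\in R\setminus(a+U)$. The points of $(a,c]$ near $a$ lie outside $a+U$, and hence outside $R$. So $(a,c)$ is broken, and (7) gives $c\in b+U$. Thus $R$ is the disjoint union of $R_a=R\cap(a+U)$ and $R_b=R\cap(b+U)$.

Replace $R$ by $R\cap(a+b-R)$, so that $R_b=a+b-R_a$. Let $t\in U$ be the difference of a farthest pair of points of $R_a$. The nonempty set $R_a\cap(R_a-t)$ is a single point: if it contained $v\ne v'$, one of the differences $t\pm(v-v')$ would be longer than $t$. The same holds for $R_b$, which has the same set of differences. Hence $R\cap(R-t)$ has exactly two points. ■

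The functions in both lemmas are continuous and have compact sublevel sets at level $1/2$. Therefore, as their values tend to zero, their arguments approach their zero sets.

### 4.2 The Reduction

In this section algorithms are randomized Turing machines that read the features to finite precision. They may output any hypothesis that can be evaluated in polynomial time.

**Theorem 10** *Suppose the design is admissible and has a non-convex fiber. There are constants $\epsilon_0,C>0$ such that for every $\epsilon>0$ there is a $\gamma>0$, independent of $d$, with the following property. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no algorithm running in time polynomial in $d$ attains error $\epsilon_0$, with probability $2/3$, on all $(\epsilon,\gamma)$-identifiable instances with $B=C\sqrt d$.*

By Section 2.2, $O(d/\gamma^2)$ samples suffice to attain error $\epsilon$ on these instances, and $\epsilon$ may be far smaller than $\epsilon_0$.

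**Proof** *The source problem.* Given two formulas of which exactly one is satisfiable, we must say which. A solver for this problem finds satisfying assignments by fixing one variable at a time, because either answer is acceptable when both restrictions are satisfiable (Even et al., 1984).

By the PCP theorem (Arora et al., 1998), we may convert the formulas in polynomial time into 3-CNFs $\Psi_0,\Psi_1$ on disjoint variables with the following property. One is satisfiable, and every assignment violates at least a fixed fraction $\lambda>0$ of the clauses of the other.

Introduce a selector variable $\xi_0$. Add the literal $\xi_0$ to each clause of $\Psi_0$ and its negation to each clause of $\Psi_1$. The resulting formula has a satisfying assignment in which $\xi_0$ is the index of the satisfiable formula. With the other value of $\xi_0$, at least a fraction $\lambda$ of one group of clauses is violated.

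A clause with literals $l_1,\dots,l_4$ holds exactly when there are two slack bits $s_1,s_2$ with

$$l_1+l_2+l_3+l_4-1-s_1-s_2\in\{0,1\}.$$

So each clause is expressed by requiring at most seven integer affine forms to lie in $\{0,1\}$: this expression, and each variable in it. Let $\xi$ be a satisfying assignment, including the slack bits.

*Features.* Let $a,b$ be the two zeros from Lemma 9. A feature vector is a pair $(\alpha,c)$, where $\alpha$ has one coordinate per variable and $c\in\mathbb R^k$. A parameter consists of one vector $u_i\in\mathbb R^k$ per variable and a $k\times k$ matrix $A$. It assigns to $(\alpha,c)$ the natural parameter $\sum_i\alpha_iu_i+Ac$. The true parameter is

$$A=I,\qquad u_i=a+\xi_i(b-a).$$

For an affine form $e(\xi)=\bar e+\sum_ie_i\xi_i$, define

$$\psi_e=\Big((e_i)_i,\ a+\bar e\,(b-a)-\sum_ie_i\,a\Big).$$

Its true natural parameter is $a+e(\xi)(b-a)$. The *block* of $e$ consists of the $2r$ equally weighted points

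$$\sigma_j\psi_e+(0,c_j)\quad\text{and}\quad\sigma_j\psi_{1-e}+(0,c_j),\qquad j=1,\dots,r.$$

If $e(\xi)\in\{0,1\}$, their natural parameters are the points $\tau_j(a),\tau_j(b)$ in some order. All of these lie in the fiber of $g$. Moreover, the average of $q$ over the block depends on neither $e$ nor $\xi$.

*The input distribution.* By (A2) there is an $\omega\in(0,1/4)$ such that

$$\frac{p-w\bar q}{1-w}\in\operatorname{conv}q(V)\qquad\text{for all }w\in[0,3\omega],\ \bar q\in\operatorname{conv}q(V).$$

Define $\mu$ by placing

- mass $\omega$ on the block of $\xi_0$;
- mass $\omega$ uniformly on the points $(0,v_l)$ from Lemma 8;
- mass $\min\{\omega,\epsilon/4\}$ on the clauses, divided equally between the two groups, then among their clauses, then among the blocks of each clause;
- the remaining mass on at most $K$ points $(0,v)$ with $v\in V$, chosen so that the label proportions are exactly $p$.

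The last choice does not depend on the formulas. All feature vectors have bounded norm. After a constant rescaling, we have an instance with $B=C\sqrt d$.

Set $i$ has density $(Mq)_i$ with respect to $\mu$. This density equals $g_i/g_1$ on every block and is a known constant at each other point. So all sets can be sampled without knowing $\xi$.

*Identifiability.* Let $\theta'=((u_i'),A')$ satisfy $\Lambda(\theta')\le\gamma$, so that the $\mu$-average of $\delta$ is at most $n\gamma$. Below, $o(1)$ denotes a quantity that tends to zero with $\gamma$, for fixed $\epsilon$ and uniformly over the formulas.

Lemma 8 gives $A'=I+o(1)$. Call a block *good* if $\delta\le\sqrt\gamma$ at all its points. For small $\gamma$ the selector block is good. By Markov's inequality, all but an $o(1)$ fraction of the clauses in each group have only good blocks.

If the block of $e$ is good, then $A'=I+o(1)$ and Lemma 9 show that $\theta'$ maps $\psi_e$ to within $o(1)$ of $\{a,b\}$. Define an assignment $\xi'$ by rounding each $u_i'$ to the nearer of $a$ and $b$.

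Consider a clause with only good blocks. Each of its variables has $u_i'=a+\xi_i'(b-a)+o(1)$. So for its main form $e$, the point $a+e(\xi')(b-a)$ is within $o(1)$ of $\{a,b\}$. Since $e(\xi')$ is an integer, it is 0 or 1, and the clause holds.

For small $\gamma$, the assignment $\xi'$ therefore violates less than a fraction $\lambda$ of each group. This forces $\xi_0'=\xi_0$. Hence $\theta'$ gives natural parameters within $o(1)$ of the truth outside the clause blocks. Those blocks have mass at most $\epsilon/4$, so the error is at most $\epsilon/2+o(1)\le\epsilon$.

*Decoding.* The point $\psi_{\xi_0}$ has mass at least $\omega/(2r)$. Its label distribution is $q(a)$ or $q(b)$, according to the value of $\xi_0$. So any hypothesis with error at most

$$\epsilon_0=\frac{\omega}{18r}\,\|q(a)-q(b)\|^2$$

reveals $\xi_0$ when evaluated there. We run the learner with a time limit, repeat it and take a majority vote.

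The construction uses finitely many real constants, which depend only on the design and on $\epsilon$. Polynomially many bits of them, given as advice, suffice to simulate the learner's input with negligible error. Thus $\mathrm{NP}\subseteq\mathrm{BPP/poly}=\mathrm{P/poly}$. ■

The same reduction turns a quasi-polynomial estimator into quasi-polynomial circuits for NP. Unless such circuits exist, convexity of the fibers is therefore the exact condition under which Theorem 6 holds for an admissible design.

## 5 Special Cases

### 5.1 The Number of Sets

We fix $p$. "Almost every $\pi$" refers to Lebesgue measure on the remaining $n-1$ rows. The next lemma is the dimension count from Whitney's embedding theorem.

**Lemma 11** *Let $w$ be a smooth map from a manifold of dimension less than $n-1$ to $\mathbb R^K\setminus\{0\}$, with $\sum_yw_y=0$. For almost every $\pi$, the map $Mw$ has no zero.*

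**Proof** The vector $(w_y/p_y)_y$ is nonzero and has $p$-mean zero, so it is not constant. For each $i\ge2$, the equation $(Mw)_i=0$ therefore has nonzero gradient along the simplex of row $i$. The joint solutions form a manifold of smaller dimension than the space of matrices $\pi$, and its projection to that space is null. ■

**Theorem 12**

1. *If $\operatorname{rank}\pi\le k$ and (A1) holds, some fiber is non-convex.*
2. *If $n\ge k+1$, then for almost every $\pi$ no fiber contains a segment. So either $F$ is injective on $V$ or some fiber is non-convex.*
3. *If $n\ge2k+2$, then for almost every $\pi$ the link is an injective immersion.*
4. *Take labels $\{0,1,2,3\}^k$, $\varphi(y)=y$, and $p$ satisfying (A2). For $n=2k+1$, a set of matrices $\pi$ of positive measure gives admissible designs with a non-convex fiber.*

**Proof** A direction $u\neq0$ partitions the labels according to the value of $\langle\varphi(y),u\rangle$. There are at least two parts, and only finitely many partitions arise. Let $q^T(v)$ be $q(v)$ conditioned on the part $T$. By linear independence of exponentials, $F$ is constant on a segment through $v$ with direction $u$ if and only if

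$$Mq^T(v)=Mq(v)\quad\text{for every part }T.\tag{8}$$

(1) The values of $F$ lie in an affine space of dimension $\operatorname{rank}\pi-1<k$. By the constant rank theorem, every $v$ in some nonempty open subset of $V$ has a fiber with more than one point. If all fibers were convex, each such $v$ would satisfy (8) for some partition. Proper analytic sets are null, so one partition would satisfy (8) on all of $\mathbb R^k$. Then $F$ would be invariant along a fixed $u\ne0$, and $A=I+uu^\top$ would violate (A1).

(2) For each partition, fix a direction $u$ inducing it and two parts $T\ne T'$. The nonzero vector $q^T(v)-q^{T'}(v)$ is unchanged when $v$ moves along $u$. Lemma 11, applied on $u^\perp$, rules out (8).

(3) Apply Lemma 11 to $q(v)-q(v')$ with $v\ne v'$, and to $\mathrm dq(v)u$ with $\|u\|=1$. The domains have dimensions $2k$ and $2k-1$.

(4) Choose distinct $v,v'$ in the interior of $V$. A cubic polynomial can take prescribed values and gradients at the two points $(e^{v_j})_j$ and $(e^{v'_j})_j$. Hence $q(v)$, $q(v')$ and their $2k$ partial derivatives are linearly independent.

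Choose $2k$ vectors $r_2,\dots,r_n$ that annihilate $q(v)-q(v')$ and are dual to the derivatives. Adding constants, we may give them $p$-mean zero. For small $t>0$, set $\pi_{iy}=p_y(1+t\,r_{iy})$. Then $(v,v')$ is a nondegenerate solution of the last $2k$ equations of $Mq(v)=Mq(v')$. By the implicit function theorem, $F$ is non-injective on $V$ for all nearby $\pi$. For almost all of them, part (2) gives a non-convex fiber.

Finally, a symmetry $A\ne I$ would move some basis vector $e_j$, giving $Mq(v)=Mq(e_j)$ for some $v\ne e_j$. Since $k<n-1$, Lemma 11 excludes this for almost every $\pi$. ■

So $2k+2$ sets almost always give polynomial time, and this count cannot be lowered in general. For the retailer of Section 1, with $\varphi(y)=y$, four generic sets suffice. For $k$ binary attributes, $2k+2$ generic sets replace $2^k$.

### 5.2 Multiclass Logistic Regression

Here $k=K-1$, with $\varphi(y)=e_y$ for $y<K$ and $\varphi(K)=0$.

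**Corollary 13** *Assume that (A2) holds and no two columns of $\pi$ are proportional. If $\operatorname{rank}\pi=K$, every instance can be solved in polynomial time. If $\operatorname{rank}\pi<K$, the hardness conclusion of Theorem 10 holds.*

**Proof** At rank $K$ the link is injective, so Theorem 4 applies. For smaller rank, Theorem 12(1) leaves only (A1) to check.

The columns $M_y$ are distinct, so some linear functional takes distinct values $a_y$ on them. Put $f=\sum_ya_yq_y$, and suppose that $f(Av)=f(v)$ for all $v$. Let $\ell_y(v)=\langle\varphi(y),v\rangle$ and $\ell'_y(v)=\ell_y(Av)$.

Take $v$ outside finitely many hyperplanes and let $t\to\infty$. Then $f(tv)$ tends to $a_y$, where $y$ maximizes $\ell_y(v)$, and all $K$ values occur. On the other hand, $f(tAv)$ tends to the average of $a_y$ over a group of identical forms $\ell'_y$. So there are $K$ groups, and $\ell'$ and $\ell$ have the same maximizer.

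By continuity, $\ell'_y=\ell'_{y'}$ on the wall between the regions of $y$ and $y'$. Hence $\ell'_y-\ell'_{y'}$ is a multiple of $\ell_y-\ell_{y'}$. The pairs with $y'=K$ show that $A$ is diagonal, and the other pairs show that $A=cI$. Since $\nabla f(0)\ne0$, we get $c=1$. ■

## 6 Related Work and Alternatives

**Linear Unmixing.** Quadrianto et al. (2008) introduced the setting and the mean map, which already handles the full-rank case of Corollary 13 without a bound on the logits. Patrini et al. (2014) developed the mean operator approach further. Corrected losses rest on the same linear inversion (van Rooyen & Williamson, 2015; Tang et al., 2022). The mean operator is a fixed linear combination of the set means, for all class-conditional distributions, only if every vector $(p_y\varphi_j(y))_y$ lies in the row space of $\pi$. For $n<K$ this fails for almost every $\pi$.

**Likelihood.** One can instead maximize the likelihood of the indirect observations, as in Zhang et al. (2019). Theorem 10 shows that in the hard case no alternative objective or hypothesis class avoids the computational difficulty.

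**Polynomial Kernels.** Uniform approximation of the link, in the manner of Shalev-Shwartz et al. (2011), estimates $f^*$ in time $d\,B^{O(\log(1/\epsilon))}$. Theorem 6 uses this idea. Theorem 4 makes the exponent constant by using relative approximation.

**Monotone Links.** GLM-tron (Kakade et al., 2011), its kernel version (Goel & Klivans, 2019) and monotone variational inequalities (Juditsky & Nemirovski, 2019) handle monotone links. The iteration in Theorem 5 is theirs. What we add there is that an injective immersion factors into a polynomial map followed by a strongly monotone one. The cell-wise updates of Algorithm 1 and their potential argument come from multicalibration (Hébert-Johnson et al., 2018).

**Lower Bounds.** The closest hardness result is that of Diakonikolas et al. (2025). They prove superpolynomial statistical query lower bounds for multiclass linear classifiers under certain noise matrices in which one row is a convex combination of the others. Their clean labels are deterministic, so their model differs from ours. Corollary 13 requires no such convexity relation, applies to all polynomial-time algorithms, and uses a worst-case assumption.

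**Constraint Satisfaction.** Bodirsky et al. (2012) showed that adding a semialgebraic relation that is not essentially convex to linear programming makes it NP-hard. Lemma 9 is in that spirit, but it concerns vector variables, transcendental fibers and scalar coefficients only.

## 7 Conclusion

For well-specified exponential families with bounded natural parameters and an admissible design, convexity of the fibers of the link separates quasi-polynomial estimation from NP-hardness. For almost every mixing matrix, the tractable side consists of injective links and takes polynomial time. Every admissible design with at most $k$ sets is hard, while almost every design with $2k+2$ sets is easy.

Three questions remain open. We do not know whether Theorem 6 can be made polynomial for the exceptional links that have convex fibers but are not injective. Our exponents depend on the design, and we have not bounded them in terms of $k$, $K$ or the size of $V$. Finally, the results do not cover the separable limit, in which the logits are unbounded and the labels deterministic.
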